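# Random Forests with Missing Entries Learn the Complete-Case Regression Function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random forest of Gómez-Méndez and Joly assigns each observation with a missing entry to a child node by maximizing the CART criterion. Its consistency theorem concerns continuous additive models with uniform inputs, Gaussian noise and entries missing completely at random. We study the same algorithm under an arbitrary data-missing mechanism that gives complete cases positive probability. The forest converges to the regression function of the complete cases whenever that function is visible to axis-parallel cuts. This covers additive functions under any input distribution, and the response needs only a finite variance. We give a finite-sample risk bound and a necessary and sufficient condition on the mechanism for consistency. We also prove that, without complete cases, consistency fails even for entries missing completely at random.

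## 1. Introduction, Motivation and Goals

The CART criterion cannot be evaluated when the splitting variable has missing values. Gómez Méndez (2021) and Gómez-Méndez and Joly (2021) resolve this by optimizing jointly over the cut and over the *assignation* of the incomplete observations to the two children. Their Theorem 1 states that the resulting forest is consistent in probability when the minimum leaf size $q_n$ tends to infinity. It assumes that entries are missing completely at random and that

$$Y=\sum_{j=1}^p m_j(\mathbf X^{(j)})+\varepsilon, \tag{G}$$

where $\mathbf X$ is uniform on $[0,1]^p$, each $m_j$ is continuous, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ is independent of $\mathbf X$, with $\sigma>0$. We know of no later guarantee for this algorithm.

More is known for complete data. Scornet, Biau and Vert (2015) treat model (G). Klusowski and Tian (2024) obtain logarithmic rates for depth-limited trees in additive models with arbitrary inputs. Chi et al. (2022) and Blum et al. (2023) replace additivity by impurity decrease conditions. For missing data, Josse et al. (2019) and Le Morvan et al. (2021) study imputation followed by a universally consistent learner. These results do not apply to assignation, which places a training observation according to its own response.

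That feature suggests a bias, since an assigned observation need not lie in its cell. We show that the bias corrects itself. Assigned observations end up with responses close to the mean of their cell, so the complete observations alone determine the limit. This leads to four results.

1. We identify the limit of the forest under arbitrary mechanisms, without uniform inputs or Gaussian noise, and beyond additive functions (Theorem 1).
2. We bound the risk for finite samples, allowing the dimension and the missing rates to grow (Theorem 2).
3. We characterize the mechanisms for which the forest is consistent in model (G), among those that leave complete cases everywhere (Theorem 3).
4. We show that complete cases are necessary (Theorem 4). The original theorem therefore needs an assumption on the joint law of the missingness indicators.

Sections 2 and 3 fix the framework, Section 4 states the results, and Section 5 concludes. All proofs are in Section 6.

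## 2. Data-Missing Mechanisms

The training set consists of $n$ independent copies of $(\mathbf X,Y,\mathbf M)$, with $\mathbf X\in[0,1]^p$ and $\mathbf M\in\{0,1\}^p$. The entry $\mathbf X^{(h)}$ is missing when $\mathbf M^{(h)}=1$. The response is always observed, and the target is $m(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x]$.

In the terminology of Rubin (1976), the mechanism is MCAR if $\mathbf M$ is independent of $(\mathbf X,Y)$, MAR if it depends only on observed values, and NMAR otherwise. A different distinction will matter here. Put

$$R=\mathbb 1_{\mathbf M=0},\qquad \pi=\mathbb P[R=1],\qquad \rho(\mathbf x,y)=\mathbb P[R=1\mid \mathbf X=\mathbf x,Y=y].$$

When $\pi>0$, let $\mu^\circ$ be the law of $\mathbf X$ given $R=1$, and define the **complete-case regression function**

$$m^\circ(\mathbf x)=\mathbb E[Y\mid\mathbf X=\mathbf x,R=1].$$

We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\mu^\circ)$. If $\rho$ does not depend on $y$, then $m^\circ=m$. This is the classical condition for the validity of complete-case regression (Little, 1992).

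Finally, let $\kappa$ be the smallest size of a set of directions such that, almost surely, every incomplete observation misses one of them. It is at most the number of variables that can be missing.

## 3. Random Forests with Assignation of Missing Entries

We recall the algorithm. Each tree uses $a=a_n\le n$ observations, drawn uniformly with or without replacement and counted with multiplicity. The other parameters are $\mathtt{mtry}\in\{1,\dots,p\}$, the minimum leaf size $q=q_n\ge1$, and $s=s_n=\mathtt{nodesize}$, with $2q-1\le s<a$.

A cell is a box $A$ together with a set $I(A)$ of $N(A)$ observations, whose mean response is $\widehat Y_A$. The root is $[0,1]^p$ with all $a$ observations.

A *split* consists of a direction $h$, a position $z$ between the bounds of $A$, and an assignation. Observations with $\mathbf X^{(h)}$ observed go left if $\mathbf X^{(h)}<z$ and right otherwise. The assignation sends each remaining observation to either side. If $S\subset I(A)$ is the set sent left, the sum of squared residuals decreases by

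$$G=\frac{N(A)\,D(S)^2}{|S|\,(N(A)-|S|)},\qquad D(S)=\sum_{i\in S}(Y_i-\widehat Y_A). \tag{1}$$

The CART criterion with assignation is $G/N(A)$. A split is *admissible* if each child receives at least $q$ observations.

A cell is final if $N(A)\le s$, or if no direction has an admissible split. Otherwise $\mathtt{mtry}$ directions are drawn uniformly, and the best admissible split in those directions is performed. If tied input values leave no such split, the directions are drawn again. Ties in the criterion are broken by any measurable rule that does not use later draws.

The tree $m_n(\mathbf x)=m_n(\mathbf x;\Theta)$ predicts $\widehat Y_A$ on each final cell $A$. The forest $m_{M,n}$ averages $M$ independently randomized trees. As in the original theorem, the query point is fully observed. The forest is *consistent in probability* if $m_{M,n}(\mathbf X)-m(\mathbf X)\to0$ in probability for an independent $\mathbf X$.

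## 4. Consistency

### 4.1 Hypotheses and Main Theorem

**Hypothesis 1.** The dimension $p$ and the law of $(\mathbf X,Y)$ are fixed, and $\mathbb E Y^2<\infty$.

**Hypothesis 2.** The mechanism may depend on $n$, but the law of $(\mathbf X,Y)$ given $R=1$ does not, and $\pi\ge\pi_0>0$ for all large $n$.

Every fixed mechanism with $\pi>0$ satisfies Hypothesis 2.

We also need to measure how much of $m^\circ$ is invisible to single cuts. A *tree partition* $\mathcal P$ is obtained from $[0,1]^p$ by finitely many recursive cuts into $\{\mathbf x^{(h)}<z\}$ and $\{\mathbf x^{(h)}\ge z\}$, with empty cells allowed. Let $\Pi_{\mathcal P}$ denote averaging over its cells under $\mu^\circ$, and set

$$v(\mathcal P)=\|m^\circ-\Pi_{\mathcal P}m^\circ\|^2,\qquad
\gamma(\mathcal P)=\sum_{A\in\mathcal P}\ \sup_{h,\ z\in\mathbb R}\Big|\int_{A\cap\{\mathbf x^{(h)}<z\}}(m^\circ-\Pi_{\mathcal P}m^\circ)\,d\mu^\circ\Big|,$$

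$$\xi(B)=\sup_{\mathcal P}\big(v(\mathcal P)-B\gamma(\mathcal P)\big)_+,\qquad \xi_\infty=\lim_{B\to\infty}\xi(B).$$

**Theorem 1.** *Assume Hypotheses 1 and 2, $q_n\to\infty$ and $s_n/a_n\to0$. For every $\mathtt{mtry}$ and every sequence $M=M_n$, the following hold.*

*(a) If $\xi_\infty=0$, then $\mathbb E\int|m_{M,n}-m^\circ|^t\,d\mu^\circ\to0$ for all $1\le t<2$.*

*(b) If $\mathbb E|Y|^r<\infty$ for some $r>2$, then $\limsup_n\mathbb E\|m_{M,n}-m^\circ\|^2\le\xi_\infty$.*

**Proposition 1.** *We have $\xi_\infty=0$ in each of the following cases.*

*(i) The law $\mu^\circ$ is arbitrary and $m^\circ(\mathbf x)=g\big(\sum_jf_j(\mathbf x^{(j)})\big)$, where $f_j\in L^2(\mu^\circ)$ and $g$ is nondecreasing and 1-Lipschitz, for instance the identity. If the total variations of the $f_j$ sum to at most $B$, then $\xi(B)=0$.*

*(ii) The function $m^\circ$ is bounded and satisfies the sufficient impurity decrease condition of Chi et al. (2022) under $\mu^\circ$. That is, for some $\alpha<\infty$, its conditional variance on every box is at most $\alpha$ times the supremum of the variance decreases produced by one cut.*

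*(iii) The law $\mu^\circ$ is uniform, $m^\circ$ is continuous, and the following holds on every closed box, including boxes with sides reduced to points. If $\mathbf U$ is uniform on the box and all the $\mathbb E[m^\circ(\mathbf U)\mid\mathbf U^{(h)}]$ are constant, then $m^\circ$ is constant on the box.*

Case (iii) includes the non-additive function "friedman1" used in the simulations of Gómez-Méndez and Joly, which their theorem does not cover.

Consider model (G) with indicators that are independent of each other and of $(\mathbf X,Y)$, and whose missing rates tend to $c^{(h)}<1$. Then $m^\circ=m$ and $\pi\to\prod_h(1-c^{(h)})>0$. Theorem 1 gives the original conclusion, strengthened to $L^2$ convergence. More generally, we obtain the following.

**Corollary 1.** *In the setting of Theorem 1, let $m$ be additive with square-integrable components. If $\rho(\mathbf x,y)$ is a positive function of $\mathbf x$ alone, then the forest is consistent in probability.*

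Indeed, $m^\circ=m$, and $\mu^\circ$ has a positive bounded density with respect to the law of $\mathbf X$. The corollary allows NMAR mechanisms, including variables that mask themselves.

Theorem 1 rests on a finite-sample bound. Write $[u]_B=\max(-B,\min(u,B))$ and $\tau(B)=\mathbb E[Y^2\mathbb 1_{|Y|>B}]$.

**Theorem 2.** *For every law of $(\mathbf X,Y,\mathbf M)$ with $\pi>0$, and every $B>0$ with $B^2\ge\max(\mathbb EY^2,\mathbb E[Y^2\mid R=1])$,*

$$\mathbb E\big\|[m_n]_B-m^\circ\big\|^2\le \xi(B)+\frac{15\,\tau(B)}{\pi}+\frac{(16\kappa+5)^2B^2\,p}{\pi\,\mathtt{mtry}\,\log(a/s)}+288B^2\eta,$$

*where $\eta^2=\log\big(2p(1+\pi q)\big)/(\pi q)$.*

If $|Y|\le B$, the clipping and the term $\tau(B)$ disappear, and the bound passes to the forest by convexity. Suppose also that $m^\circ$ is additive with total variation at most $B$, that $B$, $\kappa$ and $p/\mathtt{mtry}$ stay bounded, and that $a=n$ and $s=2q\asymp n^\theta$ with $0<\theta<1$. The risk is then $O(1/(\pi\log n))$, even when $\log p\le n^{\theta'}$ with $\theta'<\theta$. For fixed $\pi$, this is the order obtained by Klusowski and Tian (2024) without missing data.

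### 4.2 Sketch of the Proof

1. An assignation can separate the positive residuals of the incomplete observations from the negative ones. If no split has a large gain, these residuals are therefore small *in absolute value* (Lemma 3).
2. The complete observations then determine the cell means, and $\gamma(\mathcal P)$ is small.
3. A recursion over the depth, adapted from Klusowski and Tian (2024), bounds the training error by the noise of the complete observations alone, up to $\xi(B)$ and small terms (Proposition 2).
4. Uniform deviation and tail bounds turn the training error into a risk (Lemmas 1 and 2).

### 4.3 Relevance of the Hypotheses

Some upper restriction on $s_n$ is needed, since a tree that stops at the root is constant. The original statement leaves this implicit. The condition $q_n\to\infty$ cannot simply be removed either. Chetverikov, Shaikh and Wilhelm (2026) prove that bootstrap forests with fixed node size are inconsistent, already for one fully observed variable.

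The condition on the mechanism in Corollary 1 is exact.

**Theorem 3.** *Consider model (G), with $q_n\to\infty$ and $s_n/a_n\to0$. Fix a mechanism, that is, a conditional law of $\mathbf M$ given $(\mathbf X,Y)$, such that $\int\rho(\mathbf x,y)\,dy>0$ for almost every $\mathbf x$.*

*(a) Suppose that no $m_j$ is constant on a nondegenerate interval. Then the forest is consistent in probability if and only if $\mathbb E[\varepsilon\mid\mathbf X,R=1]=0$ almost surely.*

*(b) The forest is consistent in probability for every model (G) if and only if $\rho(\mathbf x,y)$ is almost everywhere a function of $\mathbf x$ alone.*

*(c) Suppose that $\rho(\mathbf x,y)=\rho(y)$, and let $\omega(u)=\mathbb E\rho(u+\varepsilon)$. Then the forest converges in $L^2$ to*

$$m+\sigma^2\,\frac{\omega'(m)}{\omega(m)}.$$

The mechanism DEPY of Gómez Méndez (2021) is MAR, with $\rho$ an increasing step function of $y$. By (c), in model (G) it produces a strictly positive asymptotic bias. The NMAR mechanism LOG of the same study depends only on $\mathbf X$ and gives a consistent forest.

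It remains to ask whether $\pi>0$ is needed. One might hope not, because an additive function of independent inputs is determined by the laws of the pairs $(\mathbf X^{(j)},Y)$.

**Theorem 4.** *Let $\mathbf X$ be uniform, and let $\mathbf X$, $Y$ and $\mathbf M$ be independent, with fixed laws and $\mathbb P[\mathbf M=0]=0$. Sample without replacement, let $s_n/a_n\to0$, and fix the number of trees. Whatever $q_n$ is, the forest is not consistent in probability for $m\equiv0$ in either of the following cases.*

*(a) $Y$ is uniform on $\{-1,1\}$, and $\mathtt{mtry}$ is arbitrary.*

*(b) $Y\sim\mathcal N(0,\sigma^2)$, $\mathtt{mtry}=1$, and every variable is observed with positive probability.*

For example, take $p=2$ and delete exactly one coordinate of each observation, chosen by a fair coin. This mechanism is MCAR, with both missing rates equal to $1/2$. Case (b) then meets the two hypotheses of the original theorem as they are stated, but its conclusion fails.

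## 5. General Conclusions and Contributions

When $\xi_\infty=0$, the forest with assignation has the same target as complete-case regression. Its consistency depends on whether being complete carries information about $Y$ given $\mathbf X$. Thus it can hold under NMAR and fail under MAR. For a fixed MCAR mechanism and the forests of Theorem 4 with $q_n\to\infty$, consistency for all square-integrable additive models holds exactly when complete cases have positive probability.

These statements concern the limit, and they are compatible with finite-sample gains from keeping the incomplete observations. We do not claim that the rate in Theorem 2 is optimal. We also do not identify the limit when $\xi_\infty>0$, as happens for pure interactions.

## 6. Details

We use two standard tools, symmetrization and the finite-class maximal inequality (Boucheron, Lugosi and Massart, 2013). The latter says that, for $K$ vectors of Euclidean norm at most $b$, the expected maximum of their inner products with a vector of independent fair signs is at most $b\sqrt{2\log K}$. Proposition 1 and Lemma 5 are auxiliary facts that do not involve missing data. We prove them for completeness and claim no novelty for them.

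Let $W_i$ be the multiplicity of observation $i$ in the sample of a tree. The $W_i$ are independent of the data, $\sum_iW_i=a$, and $\mathbb E\sum_iW_i^2\le2a$. We write $\widehat P$ for the empirical mean over this sample and $P$ for the population mean. Let $\mathcal F_L$ be the class of functions with values in $[-1,1]$ that are constant on the cells of some tree partition with at most $L$ cells.

### 6.1 Proof of Theorem 1

**Lemma 1.** *Assume Hypotheses 1 and 2, and $\mathbb E|Y|^r<\infty$ for some $r\ge2$. There is a constant $C$ such that, for all large $n$ and all $y\ge2$,*

$$\mathbb E\,\mu^\circ\{|m_n|>y\}\le Cy^{-r}\log y.$$

Integrating this tail shows that, for $1\le t<r$, the quantity $\mathbb E\int|m_n-[m_n]_B|^t d\mu^\circ$ tends to zero as $B\to\infty$, uniformly in large $n$. For each large fixed $B$, Theorem 2 gives

$$\limsup_n\mathbb E\|[m_n]_B-m^\circ\|^2\le\xi(B)+15\tau(B)/\pi_0 .$$

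Apply Minkowski's inequality and let $B\to\infty$, with $t<r=2$ for (a) and $t=2<r$ for (b). This proves both claims for one tree. Convexity extends them to the forest. ∎

### 6.2 Proof of Theorem 2

Put $L=\lfloor2a/q\rfloor$, $\sigma_\circ^2=\mathbb E[(Y-m^\circ(\mathbf X))^2\mid R=1]$, and

$$\Delta=\sup_{f\in\mathcal F_L}|(\widehat P-P)(RYf(\mathbf X))|+B\sup_{f\in\mathcal F_L}|(\widehat P-P)(Rf(\mathbf X))|.$$

Let $\zeta=(\widehat P-P)(RY^2)$, which has mean zero. Expanding the square shows that, for every $\psi\in B\mathcal F_L$,

$$\Big|\widehat P\big[R(Y-\psi(\mathbf X))^2\big]-\pi\big(\sigma_\circ^2+\|\psi-m^\circ\|^2\big)-\zeta\Big|\le2B\Delta. \tag{2}$$

**Lemma 2.** $\mathbb E\Delta\le32\pi B\eta$.

Let $\mathcal P_k$ consist of the cells at depth $k$ and the final cells at smaller depths. It has at most $\min(2^k,a/q)$ cells. Its training error is

$$T_k=\frac1a\sum_{A\in\mathcal P_k}\sum_{i\in I(A)}(Y_i-\widehat Y_A)^2 .$$

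This sequence is nonincreasing. We denote its value for the finished tree by $T_\infty$.

**Proposition 2.** *Under the assumptions of Theorem 2,*

$$\mathbb ET_\infty\le\pi\big(\sigma_\circ^2+\xi(B)\big)+11\tau(B)+7B\,\mathbb E\Delta+\frac{(16\kappa+5)^2B^2p}{\mathtt{mtry}\,\log(a/s)}.$$

A complete observation belongs to the cell that contains its input, so $T_\infty\ge\widehat P[R(Y-m_n(\mathbf X))^2]$. For all real $y$ and $u$,

$$(y-[u]_B)^2\le(y-u)^2+4y^2\mathbb 1_{|y|>B}.$$

Applying (2) to $\psi=[m_n]_B$ therefore gives

$$\pi\,\mathbb E\|[m_n]_B-m^\circ\|^2\le\mathbb ET_\infty-\pi\sigma_\circ^2+4\tau(B)+2B\,\mathbb E\Delta .$$

Proposition 2 and Lemma 2 complete the proof. ∎

### 6.3 Proof of Proposition 2

Let $\delta(A)$ be the maximum of $|D(S)|$ over all splits of $A$ in all $p$ directions, admissible or not. Put $\delta_k=a^{-1}\sum_{A\in\mathcal P_k}\delta(A)$.

**Lemma 3.** *Almost surely, for every cell $A$, every direction $h$ and every $z\in\mathbb R$,*

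$$\sum_{i\in I(A),\,R_i=0}|Y_i-\widehat Y_A|\le2\kappa\,\delta(A),\qquad
\Big|\sum_{i\in I(A),\,R_i=1}(Y_i-\widehat Y_A)\mathbb 1_{\mathbf X_i^{(h)}<z}\Big|\le(2\kappa+1)\,\delta(A).$$

**Lemma 4.** *For every $k\ge0$,*

$$\mathbb E\delta_k\le\frac12\sqrt{\frac p{\mathtt{mtry}}\,\mathbb E(T_k-T_{k+1})}+B\sqrt{\frac{2^ks}a}.$$

Fix $k$ and write $\Pi=\Pi_{\mathcal P_k}$. Let $\psi$ equal $c_A=[\widehat Y_A]_B$ on each $A\in\mathcal P_k$, and put $\bar t=\widehat P(|Y|-B)_+$. Jensen's inequality and the bound $B(y-B)\le y^2/4$ give

$$\frac1a\sum_AN(A)|\widehat Y_A-c_A|\le\bar t,\qquad B\,\mathbb E\bar t\le\tau(B)/4 .$$

Separating the cases $|y|\le2B$ and $|y|>2B$ shows that

$$(y-c)^2\le3B|y-c|+9(|y|-B)_+^2\qquad\text{whenever }|c|\le B. \tag{3}$$

*Incomplete observations.* By (3) and Lemma 3,

$$\frac1a\sum_A\sum_{i\in I(A),\,R_i=0}(Y_i-c_A)^2\le3B(2\kappa\delta_k+\bar t)+9\widehat P\big[(1-R)(|Y|-B)_+^2\big]. \tag{4}$$

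*Complete observations.* Define

$$\beta=\sum_{A\in\mathcal P_k}\sup_{h,z}\Big|\int_{A\cap\{\mathbf x^{(h)}<z\}}(m^\circ-\psi)\,d\mu^\circ\Big|.$$

Then $\pi\beta$ is the supremum of $P[R(Y-\psi(\mathbf X))f(\mathbf X)]$ over the functions $f=\sum_A\pm\mathbb 1_{A\cap\{\mathbf x^{(h_A)}<z_A\}}$. Both $f$ and $f\psi/B$ belong to $\mathcal F_L$, so replacing $P$ by $\widehat P$ costs at most $\Delta$. Lemma 3 now yields

$$\pi\beta\le(2\kappa+1)\delta_k+\bar t+\Delta. \tag{5}$$

Taking $z>1$ in the definition of $\beta$ gives $\int|\Pi m^\circ-\psi|\,d\mu^\circ\le\beta$. Consequently $\gamma(\mathcal P_k)\le2\beta$ and $v(\mathcal P_k)\le\xi(B)+2B\beta$. By (3) and Jensen's inequality,

$$\|m^\circ-\psi\|^2=v(\mathcal P_k)+\|\Pi m^\circ-\psi\|^2\le\xi(B)+5B\beta+9\,\mathbb E\big[(|Y|-B)_+^2\mid R=1\big]. \tag{6}$$

*Recursion.* Replacing $\widehat Y_A$ by $c_A$ can only increase $T_k$. We bound the incomplete part by (4) and the complete part by (2), (5) and (6). Taking expectations gives

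$$\mathbb ET_k\le\pi\big(\sigma_\circ^2+\xi(B)\big)+11\tau(B)+7B\,\mathbb E\Delta+(16\kappa+5)B\,\mathbb E\delta_k .$$

Set $K=\lceil\frac12\log_2(a/s)\rceil$, $\Gamma^2=(16\kappa+5)^2B^2p/(4\,\mathtt{mtry})$, and

$$u_k=\mathbb ET_k-\pi\big(\sigma_\circ^2+\xi(B)\big)-11\tau(B)-7B\,\mathbb E\Delta-(16\kappa+5)B^2(s/a)^{1/4}.$$

For $k<K$, Lemma 4 gives $u_k\le\Gamma\sqrt{u_k-u_{k+1}}$. The sequence $u_k$ is nonincreasing. If $u_K>0$, it follows that $1/u_{k+1}-1/u_k\ge\Gamma^{-2}$ for every $k<K$. In all cases, then, $u_K\le\Gamma^2/K$.

To conclude, use $T_\infty\le T_K$, $1/K\le2\log2/\log(a/s)$ and $(s/a)^{1/4}\le2/\log(a/s)$. ∎

### 6.4 Proofs of the Lemmas

**Proof of Lemma 3.** Fix a cut in direction $h$. Among the observations missing $\mathbf X^{(h)}$, send left exactly those with $Y_i>\widehat Y_A$, and call the resulting left set $S_+$. Define $S_-$ in the same way with $Y_i<\widehat Y_A$. The observed values contribute equally to both sets, so

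$$\sum_{i\in I(A),\,\mathbf M_i^{(h)}=1}|Y_i-\widehat Y_A|=D(S_+)-D(S_-)\le2\delta(A).$$

Summing over the $\kappa$ directions in the definition of $\kappa$ proves the first claim.

For the second claim, let $S$ be the left set of any split with cut $(h,z)$. If $z$ lies outside the bounds of $A$, take $S=\emptyset$ or $S=I(A)$, for which $D(S)=0$. The sum to be bounded differs from $D(S)$ only by residuals of incomplete observations, so the first claim applies. ∎

**Proof of Lemma 4.** Let $V(A)=\sum_{i\in I(A)}(Y_i-\widehat Y_A)^2$. Let $G^*(A)$ be the largest admissible gain over all $p$ directions, with $G^*(A)=0$ for a final cell.

For an admissible split of a non-final cell, (1) gives $|D(S)|\le\frac12\sqrt{N(A)G^*(A)}$. In every other case, $S$ or its complement has at most $s$ elements. The residuals sum to zero, so Cauchy–Schwarz then gives $|D(S)|\le\sqrt{sV(A)}$. Summing over at most $2^k$ cells and using Cauchy–Schwarz again,

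$$\delta_k\le\frac12\Big(\frac1a\sum_{A\in\mathcal P_k}G^*(A)\Big)^{1/2}+\Big(\frac{2^ks\,T_k}a\Big)^{1/2}.$$

Given the data and the first $k$ levels, a best direction of each non-final cell is drawn with probability at least $\mathtt{mtry}/p$. Hence

$$\mathbb E(T_k-T_{k+1})\ge\frac{\mathtt{mtry}}{p}\,\mathbb E\,\frac1a\sum_{A\in\mathcal P_k}G^*(A).$$

Since $\mathbb ET_k\le\mathbb EY^2\le B^2$, Jensen's inequality finishes the proof. ∎

Lemmas 1 and 2 need a count of tree partitions. General bounds of this kind appear in Leboeuf, LeBlanc and Marchand (2020). The following form allows $q_n$ to grow arbitrarily slowly.

**Lemma 5.** *On any $N$ points, the $\pm1$-valued members of $\mathcal F_L$ produce at most $e^{\Lambda(L,N)}$ sign vectors, where*

$$\Lambda(L,N)=8L\log\big(2p(1+N/L)\big).$$

*Proof.* Allowing empty cells, we may assume that the tree has exactly $L$ leaves. There are at most $(8p)^L$ choices for its shape, its directions and its leaf signs.

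At each internal node, call the child with fewer leaves *light*, choosing the left child in a tie. Once the preceding choices are fixed, the sign vector is determined by the number of points in each light child.

Group the light children whose number of leaves lies in $[2^j,2^{j+1})$. A light descendant of a node has at most half of its leaves, so the members of a group are disjoint. There are therefore $\ell\le L2^{-j}$ of them, and together they hold at most $N$ points. Their counts can be chosen in at most $\binom{N+\ell}{\ell}\le(e(1+N/\ell))^\ell$ ways, a bound that increases with $\ell$.

The logarithm of the total number of sign vectors is thus at most

$$L\log(8p)+\sum_{j\ge0}L2^{-j}\log\big(e2^j(1+N/L)\big)=L\log(32e^2p)+2L\log(1+N/L)\le\Lambda(L,N).\qquad∎$$

The function $\Lambda$ increases in both arguments and is concave in $N$.

**Proof of Lemma 2.** Let $Z=RY$ or $Z=BR$, so that $\mathbb EZ^2\le\pi B^2$. Let $N^\circ$ be the number of distinct complete observations selected, so that $\mathbb EN^\circ\le\pi a$.

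Symmetrize conditionally on $(W_i)$. The symmetrized supremum is attained at a $\pm1$-valued function and depends only on its values at those $N^\circ$ points. Lemma 5, the maximal inequality, Cauchy–Schwarz and concavity give

$$\mathbb E\sup_{f\in\mathcal F_L}|(\widehat P-P)(Zf)|\le\frac2a\,\mathbb E\sqrt{2\Lambda(L,N^\circ)\sum_iW_i^2Z_i^2}\le4B\sqrt{\frac{\pi\Lambda(2a/q,\pi a)}a}\le16\pi B\eta .$$

Adding the two bounds proves the lemma. ∎

**Proof of Lemma 1.** Condition on $(W_i)$ until the last step. Let $j$ be the number of final cells with $|\widehat Y_A|>y$, let $U$ be their union, and let $k\ge j$ be the number of observations they hold. Jensen's inequality in each cell gives $\mathbb Ek\le ay^{-r}\mathbb E|Y|^r$.

For $\ell\ge1$, let $\mathcal U_\ell$ be the class of unions of $\ell$ cells of a tree partition. The indicator of such a union belongs to $\mathcal F_{(2p+1)\ell}$. To see this, keep only the cuts that have selected cells on both sides, then isolate each selected cell with at most $2p$ further cuts. Put $\Lambda_\ell=\Lambda((2p+1)\ell,2a)$ and $\Lambda_0=0$.

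Let $a'$ be the number of distinct selected observations, and draw an independent copy of each. Write $c(V)$ and $c'(V)$ for the numbers of complete cases with input in $V$, among the $a'$ originals and among their copies. We claim that

$$\mathbb E\sup_{V\in\mathcal U_\ell}e^{(c'(V)-3c(V))/2}\le e^{\Lambda_\ell}.$$

For $b,b'\in\{0,1\}$, we have $(b'-3b)/2\le(b'-b)-(b'-b)^2/2$. Swap each observation with its copy independently with probability $1/2$, which preserves the joint law. The claim follows from $\cosh u\le e^{u^2/2}$, after summing over the at most $e^{\Lambda_\ell}$ traces of $\mathcal U_\ell$ on the combined sample.

Hence $Z=(c'(U)-3c(U))/2-\Lambda_j-j$ satisfies $\mathbb E[e^Z\mathbb 1_{j\ge1}]\le\sum_{\ell\ge1}e^{-\ell}\le1$. Set $\lambda=r\log y\ge1$. We have $Z\le\lambda+e^{Z-\lambda}$ and $c(U)\le k$, while $U=\emptyset$ when $j=0$. Therefore

$$\tfrac12\mathbb Ec'(U)\le(\tfrac52+\lambda)\,\mathbb Ek+\mathbb E\Lambda_j+e^{-\lambda}.$$

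For $1\le j\le a$, we also have $\Lambda_j\le C_pj\log(ea/j)\le C_p(\lambda j+ae^{-\lambda})$. Since the copies are independent of $U$,

$$a'\pi\,\mathbb E\mu^\circ(U)=\mathbb Ec'(U)\le Cay^{-r}\log y.$$

Finally, Cauchy–Schwarz gives $a/a'\le a^{-1}\sum_iW_i^2$, whose expectation is at most 2. Averaging over $(W_i)$ proves the lemma. ∎

### 6.5 Proof of Proposition 1

Write $\Pi=\Pi_{\mathcal P}$.

(i) The first step is the total variation argument of Klusowski and Tian (2024). Let $\tilde f$ be additive, with components whose total variations sum to at most $B$. Decompose each component into monotone parts, and write each part as an integral of indicators of half-lines. Since $m^\circ-\Pi m^\circ$ integrates to zero on every cell, we get $|\langle m^\circ-\Pi m^\circ,\tilde f\rangle|\le B\gamma(\mathcal P)$. Thus, for any $f\in L^2(\mu^\circ)$,

$$|\langle m^\circ-\Pi m^\circ,f\rangle|\le B\gamma(\mathcal P)+\|m^\circ\|\,\|f-\tilde f\|. \tag{7}$$

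Now take $f=\sum_jf_j$. We have $(g(u)-g(u'))^2\le(g(u)-g(u'))(u-u')$. Apply this to the values of $f$ at two independent points of the same cell. It gives $v(\mathcal P)\le\langle m^\circ-\Pi m^\circ,f\rangle$, and so $\xi(B)\le\|m^\circ\|\|f-\tilde f\|$. Both claims follow, because step functions are dense in the $L^2$ space of each marginal.

(ii) The variance decrease of a cut is the absolute conditional covariance of $m^\circ$ with the indicator of the left child, multiplied by the distance between the two child means. That distance is at most $2\|m^\circ\|_\infty$. Hence $v(\mathcal P)\le2\alpha\|m^\circ\|_\infty\gamma(\mathcal P)$.

(iii) For a box with corners $\mathbf l\le\mathbf u$, put $F=m^\circ(\mathbf l+(\mathbf u-\mathbf l)\mathbf V)$, where $\mathbf V$ is uniform on $[0,1]^p$ and the product is coordinatewise. Both $\operatorname{Var}F$ and $C=\sup_{h,z}|\operatorname{Cov}(F,\mathbb 1_{\mathbf V^{(h)}<z})|$ are continuous in $(\mathbf l,\mathbf u)$.

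By assumption, $C=0$ implies $\operatorname{Var}F=0$. By compactness, for each $\theta>0$ there is a $B$ such that $\operatorname{Var}F\le\theta+BC$ for all boxes. Multiplying by the volumes and summing over the cells gives $\xi(B)\le\theta$. ∎

We finally check (iii) for friedman1,

$$10\sin(\pi x_1x_2)+20(x_3-\tfrac12)^2+10x_4+5x_5,$$

where $\pi$ has its usual meaning. Constant conditional means force the last three sides to be points. The first two sides cannot both have positive length. Indeed, for $0\le c<d$, the function $x\mapsto\int_c^d\sin(\pi xy)\,dy$ is entire with positive derivative at zero, so it is constant on no interval. At most one coordinate therefore varies, and the function equals its conditional mean given that coordinate.

### 6.6 Proof of Theorem 3

The assumption on $\rho$ makes $\mu^\circ$ equivalent to Lebesgue measure. Convergence in probability is thus the same under both.

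(a) If $m^\circ=m$, Theorem 1 and Proposition 1(i) give consistency. This direction needs no condition on the $m_j$.

Conversely, suppose that the forest is consistent and that $m^\circ\ne m$. Fatou's lemma and Theorem 1(b) give $0<\|m-m^\circ\|^2\le\xi_\infty$. Since $v$ is bounded, the definition of $\xi_\infty$ provides tree partitions $\mathcal Q_k$ with $\gamma(\mathcal Q_k)\to0$ and $\liminf v(\mathcal Q_k)\ge\xi_\infty$. Writing $\Pi_k=\Pi_{\mathcal Q_k}$, we have

$$\|m^\circ-m\|^2=v(\mathcal Q_k)+\|\Pi_km^\circ-m\|^2-2\langle m^\circ-\Pi_km^\circ,m\rangle .$$

The last term tends to zero by (7), because $m$ is additive. It follows that $\|\Pi_km^\circ-m\|\to0$.

After clipping at $\|m\|_\infty$, these piecewise constant functions also converge to $m$ in $L^2$ of Lebesgue measure. Hence

$$\sum_{A\in\mathcal Q_k}\operatorname{vol}(A)\sum_j\operatorname{Var}\big(m_j(\mathbf X^{(j)})\mid\mathbf X\in A\big)\to0 .$$

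For each $\theta>0$, compactness shows that the variance of $m_j$ on intervals of length at least $\theta$ is bounded away from zero. The diameter of the cell containing $\mathbf X$ therefore tends to zero in probability.

This gives $\Pi_kf\to f$ in $L^2(\mu^\circ)$ for continuous $f$. The same holds for all $f\in L^2(\mu^\circ)$ by density, since each $\Pi_k$ is a contraction. Taking $f=m^\circ$ yields $m^\circ=m$, a contradiction.

(b) Sufficiency follows because $m^\circ=m$. For necessity, put $\omega_{\mathbf x}(u)=\mathbb E\rho(\mathbf x,u+\varepsilon)$. Differentiating the Gaussian density, as in Tweedie's formula (Efron, 2011), gives

$$m^\circ(\mathbf x)=m(\mathbf x)+\sigma^2\,\frac{\omega_{\mathbf x}'(m(\mathbf x))}{\omega_{\mathbf x}(m(\mathbf x))}. \tag{8}$$

Apply (a) to $m(\mathbf x)=c+\sum_j\mathbf x^{(j)}$ for every rational $c$, with $\sigma=1$. For almost every $\mathbf x$, the continuous function $\omega_{\mathbf x}'$ vanishes on a dense set, so $\omega_{\mathbf x}$ is constant. By completeness of the Gaussian location family, $\rho(\mathbf x,\cdot)$ is constant almost everywhere.

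(c) By (8), $m^\circ=g(m)$ with $g(u)=u+\sigma^2\omega'(u)/\omega(u)$. This is the mean of the density proportional to $\rho(y)e^{-(y-u)^2/2\sigma^2}$, and $\sigma^2g'(u)$ is its variance. So $g$ is increasing and Lipschitz on the compact range of $m$. After rescaling its argument, Proposition 1(i) and Theorem 1(b) apply. The density of $\mu^\circ$ is $\omega(m)/\pi$, which is bounded away from zero, so the convergence also holds in $L^2$ of Lebesgue measure. ∎

### 6.7 Proof of Theorem 4

It suffices to find $c>0$ such that $\limsup_n\mathbb P[m_n(\mathbf X)>c]>0$, or the same for $-m_n$. Indeed, the trees are independent and identically distributed given the data and $\mathbf X$. By Jensen's inequality, all $M$ of them exceed $c$ with probability at least $\mathbb P[m_n(\mathbf X)>c]^M$.

We will find a cell of substantial volume in which all responses exceed $c$, or all are below $-c$. Every prediction inside that cell then has the same property. Two facts are used in both parts.

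*Groups are not divided.* Suppose that the children have masses $n_1,n_2$, and that the sums of $Y-b$ over them are $D_1,D_2$. For any $b$, the gain is

$$G=\frac{D_1^2}{n_1}+\frac{D_2^2}{n_2}-\frac{(D_1+D_2)^2}{n_1+n_2},\qquad 0/0=0 .$$

Divide a group of positive mass in proportions $u$ and $1-u$, both parts having mean $b$. Then $D_1$ and $D_2$ do not depend on $u$, so $G$ is either strictly convex in $u$ or identically zero. Therefore:

> (F) A maximizer with positive gain does not divide such a group.

*Uniform approximation.* By the Glivenko–Cantelli theorem, the empirical integrals of $1$, $Y$ and $Y^2$ converge uniformly over the sets $\{\mathbf X\in\text{box},\ Y\in\text{interval},\ \mathbf M=\mathbf r\}$. Moreover, $D_j^2/n_j$ is at most the integral of $(Y-b)^2$ over child $j$, which is uniformly small when that child has small mass.

For the cells below, which have volume at least $1-\theta$, the empirical gain divided by $a$ thus converges in probability to the population gain as $n\to\infty$ and $\theta\to0$. The convergence is uniform over these cells and over the split parameters, and the limit is continuous in the parameters. As $q_n\le s_n=o(a_n)$, the size restrictions exclude no split whose children have positive limiting masses. If the population maximum in a direction is positive, the empirical maximizers in that direction therefore approach the set of population maximizers.

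**Part (a).** Let $\Sigma$ be a nonempty set of pairs $(\mathbf r,y)$ of positive probability. Say that a cell has *type* $(\Sigma,\theta)$ if its volume is at least $1-\theta$ and it holds exactly the observations with $(\mathbf M_i,Y_i)\in\Sigma$ whose observed coordinates lie in its sides. The root is of this form.

Suppose that $\Sigma$ contains both signs. In direction $h$, the observations form at most three groups: observed, missing with $Y=1$, and missing with $Y=-1$. The population gain is a function of the proportions of these groups sent left. For the observed group, this proportion is the position of the cut, and both parts keep the same mean by independence.

Some direction has a positive maximal gain. To see this, take a pair in $\Sigma$ and a direction in which its pattern is missing, and isolate its group. The group has mean $\pm1$, while the mean of the cell lies in $(-1,1)$.

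This direction is drawn with probability at least $1/p$. In that case the selected split has a normalized gain bounded away from zero, so both children hold a positive fraction of the sample. By (F), its proportions are close to 0 or 1.

The two missing groups are in fact not divided at all. Otherwise one observation of a divided group could be moved in either direction without violating the size restrictions. By strict convexity, one of these moves would increase the empirical gain.

There are now two possibilities.

- If the observed group is present, the child receiving almost all of it has type $(\Sigma',\theta')$ with $\Sigma'\subsetneq\Sigma$. Here $\theta'$ is as small as desired when $\theta$ is small and $n$ is large.
- If the observed group is absent, both children have constant responses, and one has volume at least $(1-\theta)/2$.

After at most $2^{p+1}$ steps, with probability at least $p^{-2^{p+1}}-o(1)$, we reach a cell of volume at least $1/4$ whose responses are all $1$ or all $-1$. This proves (a).

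**Part (b).** Relabel the directions so that $1,\dots,\kappa$ form a smallest set in which every pattern has a missing entry. Every variable is sometimes observed, so $\kappa\ge2$. By minimality, each $h\le\kappa$ has a pattern $\mathbf r_h$ of positive probability that misses $h$ and no other direction in this set.

A *state* is a tuple $J=(J_1,\dots,J_\kappa)$ of nonempty open intervals. It defines the event

$$E_J=\{Y\in J_h\text{ for every }h\le\kappa\text{ with }\mathbf M^{(h)}=1\}.$$

Measure distances on $[-\infty,\infty]$ through the Gaussian distribution function. A cell is *$\theta$-close* to $J$ if its volume is at least $1-\theta$ and, for some state $\tilde J$ with endpoints within $\theta$ of those of $J$, it holds exactly the observations in $E_{\tilde J}$ whose observed coordinates lie in its sides.

Call $J$ *reachable* if there is a depth $k$ such that, for every $\theta>0$,

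$$\limsup_n\mathbb P[\text{some cell at depth }k\text{ is }\theta\text{-close to }J]>0 .$$

The state $(\mathbb R,\dots,\mathbb R)$ is reachable.

*Step 1: one split.* Fix a reachable state $J$ and a direction $h\le\kappa$. Put

$$\alpha=\mathbb P[E_J,\mathbf M^{(h)}=0],\qquad b=\mathbb E[Y\mid E_J,\mathbf M^{(h)}=0].$$

The patterns $\mathbf r_{h'}$ with $h'\ne h$ ensure that $\alpha>0$. Assume that $b\in J_h$. We claim that, for some $t\in J_h\setminus\{b\}$, replacing $J_h$ by the component of $J_h\setminus\{t\}$ containing $b$ gives a reachable state, produced by a population-optimal split.

The responses are almost surely distinct. By (1), for a given cut and given child sizes, an optimal assignation separates the responses of the observations missing $\mathbf X^{(h)}$ at a threshold. Up to reflection, a split is therefore described by $(u,t)\in[0,1]\times[-\infty,\infty]$. One child receives a proportion $u$ of the observed group and the missing observations with $Y<t$. The responses of the missing group have a density that is positive on $J_h$, thanks to $\mathbf r_h$, and zero elsewhere.

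The split $(1,b)$ has positive gain. Every maximizer thus has children of positive mass with distinct means $y_1,y_2$, and has $u\in\{0,1\}$ by (F).

We now use the nearest-center argument of Lloyd (1982). Reassign each missing observation to the nearer of $y_1$ and $y_2$, and reassign the observed group according to its mean $b$. This gives another split of the same form, so it cannot lower the sum of squares. The missing group is therefore already divided at $(y_1+y_2)/2$, and the observed group is with a center nearest to $b$.

If $b=(y_1+y_2)/2$, then dividing the observed group would also be optimal, contrary to (F). The child without the observed group has positive mass, so $t=(y_1+y_2)/2$ lies in $J_h\setminus\{b\}$. Every maximizer thus yields a successor state of the claimed form, carried by a child of full volume.

Suppose that $J$ is reachable at depth $k$ and that none of these successors is reachable at depth $k+1$. Each successor then has a tolerance for which the defining probability tends to zero. The set of maximizers is compact, so finitely many correspondingly small neighborhoods cover it.

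Take $\theta$ small. By uniform approximation, outside an event of vanishing probability, splitting a $\theta$-close cell in direction $h$ produces a child within the tolerance of one of these finitely many successors. Direction $h$ is drawn with conditional probability $1/p$. This contradicts the reachability of $J$ and proves the claim.

*Step 2: repeating one direction.* Repeat Step 1 with the same $h$. The numbers $\alpha$ and $b$ do not change, and $b$ stays in $J_h$. The gains are summable, since $\mathbb P[E_J]\operatorname{Var}(Y\mid E_J)$ decreases by at least the gain at each step.

Each gain is at least that of the split $(1,b)$, which is at least

$$\alpha\Big(\mathbb P[\mathbf M=\mathbf r_h]\ \mathbb E\big[(Y-b)_+\mathbb 1_{Y\in J_h}\big]\Big)^2 .$$

So the right endpoint of $J_h$ tends to $b$. Comparison with the split $(0,b)$ gives the same for the left endpoint. We can thus shrink $J_h$ into any neighborhood of $b$, keeping the other intervals unchanged and the state reachable.

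*Step 3: moving away from zero.* Apply Step 1 once at the root, in direction $\kappa$, where $b=0$. After changing the sign of $Y$ if necessary, we obtain $J_\kappa=(t,\infty)$ with $t<0$.

Next treat $h=1,\dots,\kappa-1$ in turn. At each stage, the set of responses allowed for a given pattern is $\mathbb R$, $(t,\infty)$, or a subset of $(0,\infty)$. Each pattern therefore contributes a nonnegative amount to $\mathbb E[Y;E_J,\mathbf M^{(h)}=0]$, and $\mathbf r_\kappa$ contributes a positive amount. Hence $b>0$, and Step 2 shrinks $J_h=\mathbb R$ to an interval whose closure lies in $(0,\infty)$.

Finally, return to direction $\kappa$. Every pattern that observes it misses some $h<\kappa$, so now $b>0>t$. In particular $b\in J_\kappa$, and Step 2 applies once more.

We have reached a state whose intervals all lie in $(2c,\infty)$ for some $c>0$. Every observation misses some direction $h\le\kappa$. A cell sufficiently close to this state therefore has volume at least $1/2$ and contains only responses larger than $c$. This proves (b). ∎
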